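# Sharp Strong Uniqueness in the Bernstein–Erdős Problem of Optimal Lagrange Interpolation

Claude

*Autonomous unpublished manuscript*

For Lagrange interpolation of degree $n$ on $[-1,1]$, with both endpoints among the nodes, we prove that the strong uniqueness constant of the optimal nodes has the exact order $\log n$. We also prove that nearly optimal nodes nearly equioscillate in a weighted mean, with a linear bound whose constant does not depend on $n$. For trigonometric interpolation we show that equidistant nodes minimize even the product of the local maxima of the Lebesgue function.

## 1. INTRODUCTION

Bernstein and Erdős conjectured that the nodes with the least Lebesgue constant are characterized by the equality of all local maxima of the Lebesgue function. This was proved by Kilgore [7] and by de Boor and Pinkus [1]; weighted versions have recently appeared in [9, 10]. Shi [11] derived the theory from Lagrange multipliers and added that the optimal nodes are strongly unique. His constant comes from a compactness argument, which says nothing about its dependence on the degree.

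In best approximation this dependence is a classical subject [8]. For optimal interpolation the minimal value is known asymptotically (Vértesi [14]), and there are sharp local lower bounds (Tao [12]). But we know of no estimate for the strong uniqueness constant beyond its positivity. Our first aim is to find its order. Our second aim is a quantitative equioscillation theorem that is uniform in the degree.

Let $n\ge2$, $N=n+1$, and
$$X:=\{\mathbf x=(x_1,\dots,x_{n-1}):x_0:=-1<x_1<\dots<x_{n-1}<x_n:=1\}.$$
Let $\ell_0,\dots,\ell_n$ be the fundamental polynomials of these nodes and $\lambda(t):=\sum_k|\ell_k(t)|$. For $1\le i\le n$ put
$$I_i:=[x_{i-1},x_i],\qquad h_i(\mathbf x):=x_i-x_{i-1},\qquad \lambda_i(\mathbf x):=\max_{I_i}\lambda,\qquad\Lambda(\mathbf x):=\max_i\lambda_i(\mathbf x).$$
Let $\mathbf y$ be the minimizer of $\Lambda$ and $\Lambda_n^*:=\Lambda(\mathbf y)$. With $\|\cdot\|$ the maximum norm, the strong uniqueness constant is
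$$\gamma_n:=\inf_{\mathbf x\in X\setminus\{\mathbf y\}}\frac{\Lambda(\mathbf x)-\Lambda_n^*}{\|\mathbf x-\mathbf y\|}.$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.** *For all $n\ge2$,*
$$c\log n\le\gamma_n\le C\log n. \tag{1.1}$$

Thus the minimum becomes sharper as the number of nodes grows. For the next result we use the weights
$$\mu_i:=\tan\frac{\pi}{2N}\,\sin\frac{i\pi}N,\qquad i=1,\dots,n,$$
whose sum is $1$.

**THEOREM 2.** *Let $n\ge2$, $\mathbf x\in X$, and $\delta:=\Lambda(\mathbf x)-\Lambda_n^*$. Then*

(a) $\displaystyle\sum_{i=1}^n\mu_i\,[\Lambda(\mathbf x)-\lambda_i(\mathbf x)]\le C\delta$;

(b) $\displaystyle\sum_{i=1}^n\mu_i\lambda_i(\mathbf x)\ge\Lambda_n^*-Cn^{-1/6}$;

(c) *if $\delta\le n^{-1/6}$, then* $\displaystyle\sum_{i=1}^n|h_i(\mathbf x)-h_i(\mathbf y)|\le\frac{C\delta}{\log n}$.

The case $\delta=0$ of (a) is the equioscillation conjectured by Bernstein. Statement (b) says that, up to a small error, even the mean of the local maxima is at least $\Lambda_n^*$. On the circle the same idea works without any error.

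**THEOREM 3.** *Let $N\ge3$ be odd, and let $\lambda_1,\dots,\lambda_N$ be the maxima between consecutive nodes of the Lebesgue function of trigonometric interpolation at $N$ distinct nodes in a period. Then*
$$(\lambda_1\lambda_2\cdots\lambda_N)^{1/N}\ge\frac1N\sum_{d=0}^{N-1}\csc\frac{(2d+1)\pi}{2N}, \tag{1.2}$$
*with equality only for equidistant nodes.*

The right side is the Lebesgue constant of equidistant nodes [3]. With $\max_i\lambda_i$ on the left, (1.2) is the trigonometric theorem of [1].

We shall use the following two known results.

**THEOREM A** [1, 7, 11]. *Let $n\ge2$.*

(a) *The maximum $\lambda_i$ is attained at a unique point $\tau_i$, interior to $I_i$. The $\lambda_i$ are continuously differentiable on $X$, and any $n-1$ of their gradients are linearly independent.*

(b) *The sublevel sets of $\Lambda$ are compact. Its minimizer $\mathbf y$ is unique and is the only point at which $\lambda_1=\dots=\lambda_n$.*

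(c) *If $\lambda_i(\mathbf u)\le\lambda_i(\mathbf v)$ for all $i$, then $\mathbf u=\mathbf v$.*

(d) *We have $\gamma_n>0$, and there are $\beta_i>0$ with $\sum\beta_i=1$ and $\sum\beta_i\nabla\lambda_i(\mathbf y)=0$.*

**THEOREM B** (Erdős and Turán [5]). *Let a monic polynomial of degree $N$ have the zeros $-\cos\theta_k$, $0\le\theta_k\le\pi$, and be bounded in modulus by $B2^{-N}$ on $[-1,1]$. Then the number of $\theta_k$ in any interval $J\subset[0,\pi]$ differs from $N|J|/\pi$ by at most $C\sqrt{N\log B}$.*

The main step is to find, at every nearly optimal $\mathbf x\ne\mathbf y$, a bounded motion of the nodes that lowers $\Lambda$ at the rate $\log n$. It is built from the fields $1/(t-\tau_j)$, familiar from Loewner's equation, and a polynomial correction. We also use Carleman's differential inequality [2], Tuck's identity for Legendre polynomials [13], and the perturbed minimization of Ekeland [4]. Section 2 constructs the motion, and Section 3 deduces the theorems.

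## 2. AUXILIARY LEMMAS

Throughout this section $n$ is sufficiently large. We write $g[t,u]$ for a divided difference and $\mathrm i$ for the imaginary unit. Put $\sigma(t):=\sqrt{1-t^2}$, $\varepsilon:=\sqrt{(\log n)/n}$, and
$$\omega(t):=2^n\prod_{k=0}^n(t-x_k),\qquad a_k:=\frac1{|\omega'(x_k)|},\qquad M_i:=\max_{I_i}|\omega|=|\omega(s_i)|,$$
where $s_i$ is the zero of $\omega'$ in $I_i$. Let $\nu$ be the measure with mass $a_k$ at $x_k$, and $\|\nu\|$ its total mass. Then
$$\lambda(t)=|\omega(t)|\int\frac{d\nu(u)}{|t-u|}. \tag{2.1}$$
Write $x_k=-\cos\theta_k$ and $s_i=-\cos\varphi_i$. A superscript $0$ marks the same quantities for the Chebyshev polynomial $\omega=T_N$:
$$\theta_k^0=\frac{(k+\frac12)\pi}N,\qquad\varphi_i^0=\frac{i\pi}N,\qquad a_k^0=\frac{\sin\theta_k^0}N .$$

**LEMMA 1.** *For every $\mathbf x\in X$ we have $|\omega|\le4\Lambda(\mathbf x)$ on $[-1,1]$ and*
$$|\theta_k-\theta_k^0|\le C\sqrt{n^{-1}\log(8\Lambda(\mathbf x))}. \tag{2.2}$$
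*If $\Lambda(\mathbf x)\le n^3$, then $a_k$, $M_i$, $|s_i-x_k|$ lie in $[n^{-C},n^C]$, the numbers $\theta_k-\theta_k^0$, $\varphi_i-\varphi_i^0$, $h_i$ are $O(\varepsilon)$, and for every $g$ of bounded variation*
$$\Big|\frac1N\sum_kg(x_k)-\int_{-1}^1\frac{g(u)\,du}{\pi\sigma(u)}\Big|\le C\varepsilon\operatorname{Var}g. \tag{2.3}$$

*Proof.* Interpolating $T_n$ and comparing leading coefficients gives $\|\nu\|\ge\frac12$. Chebyshev's theorem gives $\|\omega\|_\infty\ge1$, and (2.1) gives $\|\omega\|_\infty\|\nu\|\le2\Lambda$. Hence $\|\omega\|_\infty\le4\Lambda$ and $\|\nu\|\le2\Lambda$. Theorem B and interlacing now give (2.2), the $O(\varepsilon)$ bounds, and (2.3).

If $\Lambda\le n^3$, Markov's inequality bounds $\omega'$ and $\omega''$ by $n^C$. Since $|\omega'(x_k)|\ge1/(2\Lambda)$, the remaining bounds follow from Taylor's formula at $x_k$. ∎

Let $\psi=\Gamma'/\Gamma$ and $L:=\frac2\pi\big(\log\frac N\pi-\psi(\frac12)\big)$. This is the main term of Vértesi's formula [14] for $\Lambda_n^*$. We need an error of power type, so we argue independently.

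**LEMMA 2.** (a) *Let $\pi/(2N)\le\theta\le\pi-\pi/(2N)$ and $0<v<1$. If $\vartheta$ runs over the points of $(0,\pi)$ congruent to $\theta+v\pi/N$ modulo $\pi/N$, then*
$$\frac1N\sum_\vartheta\frac{\sin\vartheta}{|\cos\theta-\cos\vartheta|}=\frac1\pi\Big(2\log\frac N\pi-\psi(v)-\psi(1-v)\Big)+O\Big(\frac1{N\sin\theta}\Big). \tag{2.4}$$

(b) $\Lambda_n^*\le L+Cn^{-1/2}$.

*Proof.* (a) Write
$$\frac{\sin\vartheta}{|\cos\theta-\cos\vartheta|}=\frac{\operatorname{sgn}(\vartheta-\theta)}2\Big(\cot\frac{\vartheta-\theta}2+\cot\frac{\vartheta+\theta}2\Big)=\frac1{|\vartheta-\theta|}+g(\vartheta). \tag{2.5}$$
The supremum and the variation of $g$ on $[0,\pi]$ are $O(1/\sin\theta)$. Direct integration gives $\int_0^\pi g=-\log(\theta(\pi-\theta))$. The terms $1/|\vartheta-\theta|$ contribute
$$\frac1\pi\Big(\log\frac{N^2\theta(\pi-\theta)}{\pi^2}-\psi(v)-\psi(1-v)\Big)+O\Big(\frac1{N\sin\theta}\Big),$$
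and the terms $g(\vartheta)$ form a Riemann sum. This proves (2.4).

(b) The Lebesgue function of the zeros of $T_N$ is $\sin\pi v$ times the left side of (2.4). The function $(\psi(v)+\psi(1-v))\sin\pi v$ is smooth on $[0,1]$ and symmetric about $\frac12$. So for large $N$ the main term of this Lebesgue function is largest at $v=\frac12$.

Let $p=\lceil\sqrt n\rceil$, and let $\mathbf u$ consist of the zeros of $T_{N+2p}$, dilated so that the extreme ones are $\pm1$. It follows that $\lambda_i(\mathbf u)\le L+Cn^{-1/2}$ on the $n$ middle intervals.

Let $\mathbf v$ consist of $\eta y_0,\dots,\eta y_n$ and of $p$ fixed nodes on each side, including $\pm1$. As $\eta\to0$, we have $\lambda_i(\mathbf v)\to\Lambda_n^*$ on the $n$ middle intervals and $\lambda_i(\mathbf v)\to\infty$ on the others. By Theorem A(c) in degree $n+2p$, some middle interval has $\lambda_i(\mathbf u)\ge\Lambda_n^*$. ∎

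Put $X^*:=\{\mathbf x\in X:\Lambda(\mathbf x)\le\Lambda_n^*+n^{-1/6}\}$.

**LEMMA 3.** (a) *For every $\mathbf x\in X$ we have $\sum\mu_i\lambda_i(\mathbf x)\ge L-Cn^{-1/6}$.*

(b) *If $\mathbf x\in X^*$, then after $\omega$ is multiplied by a suitable positive constant, and $a_k,\nu,M_i$ are changed accordingly,*
$$\big|\nu(J)-|J|/\pi\big|\le Cn^{-1/12}\quad\text{for all intervals }J\subset[-1,1], \tag{2.6}$$
$$n^{-C}\le M_i\le C,\qquad i=1,\dots,n. \tag{2.7}$$

*Proof.* Since $\mu_i\ge cn^{-2}$, we may assume $\Lambda(\mathbf x)\le n^3$. Put
$$m_{ik}:=\frac{\mu_ia_k^0}{|s_i^0-x_k^0|},\qquad r_{ik}:=\frac{|s_i-x_k|}{|s_i^0-x_k^0|},\qquad\rho_{ik}:=\frac{M_ia_k}{a_k^0r_{ik}}.$$
Then $\sum\mu_i\lambda(s_i)=\sum m_{ik}\rho_{ik}$. With $\kappa=\tan(\pi/(2N))$, formula (2.4) gives
$$\sum_km_{ik}=\kappa L\sin\varphi_i^0+O(n^{-2}),\qquad\sum_im_{ik}=\kappa L\sin\theta_k^0+O(n^{-2}). \tag{2.8}$$
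We claim that
$$\sum m_{ik}\log(M_ia_k/a_k^0)=O(n^{-1/6}), \tag{2.9}$$
$$\sum m_{ik}\log r_{ik}\le Cn^{-1/6}. \tag{2.10}$$
All the logarithms here are $O(\log n)$ by Lemma 1.

*Proof of* (2.9). Let
$$A:=\sum_i\sigma(s_i)\log M_i+\sum_k\sigma(x_k)\log(Na_k).$$
By (2.8), the sum in (2.9) is $\kappa L(A-A^0)+O(\varepsilon\log^2n)$, where
$$A^0=\sum_k\sin\theta_k^0\log\sin\theta_k^0=\frac N\pi(2\log2-2)+O(1).$$
Put $\Psi(t,u):=(\sigma(t)-\sigma(u))\log(2|t-u|)$ and $H(t):=\sum_k\Psi(t,x_k)$. We have
$$2M_i=\prod_k2|s_i-x_k|,\qquad\frac1{Na_k}=\prod_i2|s_i-x_k|,$$
and $\sum_kH(x_k)=0$ by antisymmetry. Therefore
$$A=\sum_iH(s_i)-\log2\sum_i\sigma(s_i)=\int_{-1}^1\chi H'\,dt-H(1)-\frac{2N}\pi\log2+O(n\varepsilon), \tag{2.11}$$
where $\chi$ is the indicator function of $\bigcup_i[x_{i-1},s_i]$. By (2.3),
$$-H(1)=\frac N\pi(4\log2-2)+O(n\varepsilon).$$
Next,
$$H'(t)=\sigma'(t)\log|2\omega(t)|+\sum_k\sigma[t,x_k].$$
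The function $\log|2\omega(\cos\theta)|$ has mean zero and is at most $C\log n$. So the first term has $L^1$ norm $O(\log n)$. The function $\sigma[t,\cdot]$ is monotone, with variation $2/\sigma(t)$. By (2.3), the second term is $Ng(t)+O(n\varepsilon/\sigma(t))$, where $g(t)=\frac1\pi\log\frac{1-t}{1+t}$. Since $g$ is odd, (2.11) becomes
$$A-A^0=N\int_{-1}^1(\chi-\tfrac12)g\,dt+O(n\varepsilon). \tag{2.12}$$

Let $z=t+\mathrm iv$, where $|t|\le1$ and $v=\sqrt\varepsilon$. By (2.3),
$$\exp\Big(-\int_{-1}^1\frac{\chi(u)-\frac12}{z-u}\,du\Big)=\sqrt{z^2-1}\,\frac{\omega'(z)}{N\omega(z)}=1+O(\varepsilon/v).$$
The imaginary part of the integral is at most $\pi/2$ in modulus, so it is $O(\sqrt\varepsilon)$. Extend $\chi-\frac12$ and $g$ by zero outside $[-1,1]$, and let $P_v$ be the Poisson kernel. We have shown that $P_v*(\chi-\frac12)=O(\sqrt\varepsilon)$ on $[-1,1]$. Also $\|g-P_v*g\|_1\le Cv\log^2(1/v)$. Hence the integral in (2.12) is $O(\sqrt\varepsilon\log^2n)$, which proves (2.9).

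*Proof of* (2.10). Let $\eta=n^{-1/10}$. The indices $i$ with $\sin\varphi_i^0<\eta$ contribute $O(\eta^2\log^2n)$. For the others, the product formula for a difference of cosines gives
$$r_{ik}=r'_{ik}\,(1+O(\varepsilon/\eta)),\qquad r'_{ik}:=\frac{\theta_k-\varphi_i}{\theta_k^0-\varphi_i^0}.$$
If $|\theta_k^0-\varphi_i^0|\ge\eta^3$, then $r'_{ik}=1+O(\varepsilon/\eta^3)$. Since $\sum m_{ik}=O(\log n)$, these errors total $O(n^{-1/6})$.

The remaining $k$ come in pairs $k=i+d$, $k=i-1-d$, with $0\le d\le Cn\eta^3$. For them (2.5) gives
$$m_{ik}=\mu_i\Big(\frac1{\pi(d+\frac12)}+O\Big(\frac1{n\eta}\Big)\Big),$$
and the error term contributes $O(\eta^2\log n)$. Put $e_k=\theta_k-\theta_k^0$. From $\log r\le r-1$ we get
$$\log r'_{i,i+d}+\log r'_{i,i-1-d}\le\frac{2N}{(2d+1)\pi}\sum_{l=-d}^d(e_{i+l}-e_{i+l-1}).$$
Summation by parts over our range of $i$ gives $\sum_i\mu_i(e_{i+l}-e_{i+l-1})=O(\varepsilon/n)$. So the main terms contribute at most $C\varepsilon\log n$, which proves (2.10).

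Since $\rho\ge1+\log\rho+(\sqrt\rho-1)^2$, it follows from (2.8)–(2.10) that
$$\sum\mu_i\lambda_i(\mathbf x)\ge L-Cn^{-1/6}+\sum m_{ik}(\sqrt{\rho_{ik}}-1)^2 .$$
This proves (a).

If $\mathbf x\in X^*$, the last sum is $O(n^{-1/6})$ by Lemma 2(b). As $m_{ik}\ge\mu_ia_k^0/2$, there is an $i$ with $s_i^0\le-\frac12$ and $\sum_ka_k^0(\sqrt{\rho_{ik}}-1)^2\le Cn^{-1/6}$. By the Cauchy–Schwarz inequality, $\sum_ka_k^0|\rho_{ik}-1|\le Cn^{-1/12}$. For $x_k^0\ge-\frac14$ we have $r_{ik}=1+O(\varepsilon)$, and so
$$\sum_{x_k^0\ge-1/4}|M_ia_k-a_k^0|\le Cn^{-1/12}.$$
The same holds on $x_k^0\le\frac14$ with another index $i'$. The overlap shows that $M_{i'}/M_i=1+O(n^{-1/12})$. After dividing $\omega$ by $M_i$ we therefore have $\sum_k|a_k-a_k^0|\le Cn^{-1/12}$, and (2.6) follows from (2.2).

By (2.6), the integral in (2.1) is at least $c\log n$ for all $t\in[-1,1]$. This gives the upper bound in (2.7). The lower bound comes from Lemma 1. ∎

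From now on $\omega$ is normalized as in Lemma 3(b) whenever $\mathbf x\in X^*$. Note that $\Lambda=\frac2\pi\log n+O(1)$ on $X^*$.

For a function $V$, let $\partial_V\lambda_i$ be the derivative of $\lambda_i$ when each node $x_k$, $0\le k\le n$, moves with velocity $V(x_k)$. Put
$$\operatorname{var}V:=\sum_i|V(x_i)-V(x_{i-1})|.$$
The $\lambda_i$ are affinely invariant. Subtracting from $V$ its linear interpolant at $\pm1$ therefore gives a motion inside $X$ with the same derivatives and with $\sum|\dot h_i|\le2\operatorname{var}V$. Logarithmic differentiation of $\ell_k$ gives
$$\partial_V\lambda_i=\sum_k|\ell_k(\tau_i)|\sum_{l\ne k}\big(V[\tau_i,x_l]-V[x_k,x_l]\big). \tag{2.13}$$
The value assigned to $V(\tau_i)$ is immaterial, because $\lambda'(\tau_i)=0$.

Call $j$ *$K$-regular* if $M_j\le K\min(M_{j-1},M_{j+1})$, where $M_0=M_{n+1}=\infty$.

**LEMMA 4.** *Let $\mathbf x\in X$. Then $M_j\le2|\omega(\tau_j)|$ for all $j$. If $j$ is $K$-regular, the following hold with constants depending only on $K$.*

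(a) *The intervals adjacent to $I_j$ have length at least $ch_j$, and*
$$\sum_k(\tau_j-x_k)^{-2}\le Ch_j^{-2},\qquad a_j\le Ch_j/M_j,\qquad|\ell_j'(x_j)|\le C/h_j .$$

(b) *The function $V_j(t):=h_j/(t-\tau_j)$ satisfies $\operatorname{var}V_j\le C$, $h_j\,\partial_{V_j}\lambda_j\le C\lambda_j$, and*
$$\partial_{V_j}\lambda_i\le-\frac{cM_i}{M_j|\tau_i-\tau_j|},\qquad i\ne j. \tag{2.14}$$

*Proof.* Put $s=\tau_j$, $u_k=1/(s-x_k)$, $\phi=\sum u_k$, $x_{-1}=-\infty$, and $x_{n+1}=\infty$. On $I_j$ the function $\lambda-1$ is twice the sum of those $|\ell_k|$ for which $\ell_k<0$, and these $k$ differ from $j-1$ and $j$. Since $\lambda'(s)=0$ and $\ell_k'(s)/\ell_k(s)=\phi-u_k$, we get
$$u_{j+1}\le\phi\le u_{j-2}. \tag{2.15}$$
Suppose, say, that $\phi>0$, and let $\alpha=s-x_{j-1}$. Every term of $\omega'/\omega$ decreases on $I_j$. Keeping only the decrease of the terms $k=j-1,j-2$ and using (2.15), we find
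$$\frac{\omega'}{\omega}(s+v)\le\frac2{\alpha+v}-\frac1\alpha,\qquad s<s+v<x_j.$$
Integration gives $M_j\le(4/e)|\omega(s)|$.

(a) Rescale so that $I_j=[0,1]$ and $M_j=1$. Write $|\omega(t)|=|t(t-1)|e^{G(t)}$, where $G$ is concave on $(x_{j-2},x_{j+1})$. There is a point $t_+\in(1,x_{j+1})$ with
$$t_+(t_+-1)e^{G(t_+)}\ge1/K, \tag{2.16}$$
and a similar point to the left of $0$.

Since $G(\frac12)\le\log4$, bounding $G(t_+)$ by the tangent at $\frac12$ shows that $G'(\frac12)\ge-C$. By symmetry $|G'(\frac12)|\le C$, so $G\le C$ on the part of its domain in $[-1,2]$. Now (2.16) gives $t_+\ge1+c$ and, by the tangent at $1$, also $G'(1)\ge-C$. The left side is symmetric. Hence $|G'|\le C$ and $|G|\le C$ on $[0,1]$.

By (2.15), $\phi=1/s+1/(s-1)+G'(s)$ is bounded, so $c\le s\le1-c$. The assertions follow from these bounds and the identities
$$\sum_{k\ne j-1,j}\frac1{x_k(x_k-1)}=G'(0)-G'(1),\qquad a_j=e^{-G(1)},\qquad\ell_j(t)=te^{G(t)-G(1)}.$$
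We also see that $\ell_{j-1}(s)\ge c$ and $\ell_j(s)\ge c$.

(b) Return to the original scale. The bound for $\operatorname{var}V_j$ follows from (a). For $i=j$ take $V_j(s)=0$ in (2.13). The inner sum is then $h_j\big(\sum_{l\ne k}u_l^2+u_k(\phi-u_k)\big)=O(1/h_j)$.

For $i\ne j$ put $d_k=|\ell_k(s)|(u_k-\phi)$, so that $\sum d_k=-\lambda'(s)=0$. The inner sum in (2.13) is now $h_j(\tau_i-x_k)u_k(\phi-u_k)/(\tau_i-s)$. Consequently
$$\partial_{V_j}\lambda_i=\frac{2h_j|\omega(\tau_i)|}{|\omega(s)|(\tau_i-s)}\sum_{x_k\text{ between }\tau_i\text{ and }s}d_k. \tag{2.17}$$
List the indices as $j-1,j-2,\dots,0,n,n-1,\dots,j$. In this order $u_k$ decreases, so the partial sums of the $d_k$ first increase and then decrease. Every proper nonempty partial sum is thus at least $\min(d_{j-1},-d_j)$, which is at least $c/h_j$ by (2.15) and (a). The sum in (2.17) is such a partial sum if $i<j$, and the negative of one if $i>j$. This proves (2.14). ∎

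The field $V_j$ lowers $\Lambda$ provided that $\lambda_j<\Lambda$. The next lemma finds such an index near every interval on which $\omega$ is small. Put $r:=n^{-1/30}$ and $R:=n^{-1/12}$.

**LEMMA 5.** *There is an absolute constant $c_0>0$ with the following property. If $\mathbf x\in X^*$ and $M_i\le c_0$, then there is a $2$-regular index $j$ such that $\lambda_j<\Lambda_n^*$ and*
$$M_j\big(1+(\tau_j-\tau_i)^2/r^2\big)\le2M_i. \tag{2.18}$$

*Proof.* Assume $c_0\le1$ and put $w(z)=1+(z-\tau_i)^2/r^2$. Choose $j$ to minimize $\max_{I_j}|\omega w|$, and call the minimum $m$. On real intervals of length $O(R)$ the function $w$ is constant up to a factor $1+o(1)$. Since all $h_l=O(\varepsilon)$, the index $j$ is $2$-regular, (2.18) holds, and $n^{-C}\le m\le2c_0$.

It remains to estimate $\lambda_j$. Put
$$\Omega:=\omega w/m,\qquad b_k:=1/|\Omega'(x_k)|\le ma_k,\qquad s:=\tau_j,\qquad h:=h_j.$$

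*Step 1.* We show that $\Omega$ omits $[-1,1]$ in the strip $0<\operatorname{Im}z<3r/4$. For $-1<a<1$ the polynomial $\Omega-a$ has at least $N$ real zeros, by the choice of $m$ and the alternation of signs. Interpolating $T_n$ gives $|\omega(z)|\ge|T_n(z)|\,|\operatorname{Im}z|/\|\nu\|$. On the circles $|z-\tau_i\mp\mathrm ir|=r/4$ we have $|T_n|\ge\sinh(cnr)$ and $|w|\ge c$, hence $|\Omega|>1$. By Rouché's theorem the other two zeros of $\Omega-a$ lie inside these circles. The values $a=\pm1$ are excluded by the open mapping theorem.

*Step 2.* By Step 1, $\Phi:=\operatorname{Re}\sqrt{1-\Omega^{-2}}$ (principal branch) is positive and harmonic in the strip. Let
$$B(z):=\sum_k\frac{b_k\operatorname{Im}z}{|z-x_k|^2}.$$
Near $x_k$ the square root equals $\mathrm ib_k/(z-x_k)$ plus $\mathrm i$ times a holomorphic function that is real on the axis. Thus $\Phi-B$ is bounded and continuous on $0\le\operatorname{Im}z\le r/2$. It equals $\sqrt{(1-\Omega^{-2})_+}$ on the lower edge and is at least $-C/r$ on the upper edge.

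Let $E:=\{t\in\mathbb R:|\Omega(t)|\le\log n\}$, and let $P_E$ be the Poisson integral of its indicator function. The maximum principle gives
$$\Phi-B\ge1-P_E-\log^{-2}n-Cr^{-2}\operatorname{Im}z .$$
Also $\Phi\le1+|\Omega|^{-2}$. We have $|\Omega(s)|\ge\frac13$ by Lemma 4. The zeros of $\omega$ are real and two of them lie within $h$ of $s$, so
$$|\Omega(s+\mathrm iv)|\ge c\,(v/h)^2,\qquad0<v\le R. \tag{2.19}$$
Consequently
$$B(s+\mathrm iv)\le P_E(s+\mathrm iv)+C(h/v)^4+\log^{-2}n+Cv/r^2,\qquad h\le v\le R. \tag{2.20}$$

For $ch\le|u|\le R$ we have
$$\frac1{|u|}\le\frac2\pi\int_h^R\frac{dv}{u^2+v^2}+\frac{Ch}{u^2+h^2}+\frac{CR}{u^2+R^2}.$$
By Lemma 4(a) this applies to $u=s-x_k$ whenever $|s-x_k|\le R$. Using (2.20), $h\ge n^{-C}$, and $R\le r^2$, we obtain
$$\sum_{|s-x_k|\le R}\frac{b_k}{|s-x_k|}\le\frac2\pi\int_h^RP_E(s+\mathrm iv)\frac{dv}v+C\le\frac1\pi\int_h^Re(\rho)\frac{d\rho}\rho+C. \tag{2.21}$$
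Here $e(\rho)\in\{0,1,2\}$ is the number of points $s\pm\rho$ in $E$. The last step uses
$$\int_h^R\frac{dv}{u^2+v^2}\le\min\Big(\frac1h,\frac\pi{2|u|},\frac R{u^2}\Big).$$

*Step 3.* We estimate the last integral in (2.21) by Carleman's method. Put
$$U:=\log^+\frac{|\Omega|}{\log n},\qquad D(\rho):=\iint_{|z-s|<\rho}|\nabla U|^2 .$$
In polar coordinates about $s$, Green's formula gives $D=\int_0^{2\pi}\rho UU_\rho\,d\theta$. As $U$ vanishes on $E$, Wirtinger's inequality gives $\int U_\theta^2\,d\theta\ge\frac14e(\rho)^2\int U^2d\theta$. Hence, for almost every $\rho$,
$$\rho D'(\rho)=\int_0^{2\pi}(\rho^2U_\rho^2+U_\theta^2)\,d\theta\ge e(\rho)D(\rho).$$
For $h\log n\le\rho\le R$ we have $U(s+\mathrm i\rho)\ge1$ by (2.19), so also $\rho D'(\rho)\ge c\,e(\rho)$. Integrating $D'/\max(D,c)$ gives
$$\int_h^Re(\rho)\frac{d\rho}\rho\le\log^+D(R)+2\log\log n+C.$$
Since $|\Omega|\le n^C$ on $[-1,1]$, the Bernstein–Walsh inequality gives $U\le Cn\sqrt R$ for $|z-s|\le2R$. Caccioppoli's inequality for the nonnegative subharmonic function $U$ then gives $D(R)\le Cn^2R$. So the left side of (2.21) is at most $\big(\frac2\pi-\frac1{12\pi}+o(1)\big)\log n$.

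For $|s-x_k|\le R$ we have $|\ell_k(s)|\le(1+o(1))b_k/|s-x_k|$, because $|\Omega(s)|\le1$. By (2.6), the other nodes contribute at most $CM_j\log n$ to $\lambda(s)$. Thus
$$\lambda_j\le\Big(\frac2\pi-\frac1{12\pi}+Cc_0+o(1)\Big)\log n,$$
which is less than $\Lambda_n^*$ if $c_0$ is small enough. ∎

The decrease (2.14) is concentrated near $\tau_j$. A polynomial field spreads it over the whole interval.

**LEMMA 6.** *For $\mathbf x\in X^*$ and $s\in[-1,1]$ there is a polynomial $W$ with $\operatorname{var}W\le1$ and*
$$\partial_W\lambda_i\le|\omega(\tau_i)|\Big(\min\Big\{n^{1/4},\frac1{|\tau_i-s|}\Big\}-c\log n\Big),\qquad i=1,\dots,n.$$

*Proof.* Let $q=\lfloor n^\alpha\rfloor$, where $\alpha\le\frac14$ is a small positive absolute constant, and put
$$f(t):=\frac12\sum_{p=0}^{q-1}\binom{2p}p4^{-p}\Big(1-\frac{(t-s)^2}4\Big)^p .$$
The full series has the sum $1/|t-s|$, so $0\le f\le\min\{q,1/|t-s|\}$ on $[-1,1]$. The $p$th term has integral at least $c/(p+1)$. So the mean $\bar f$ of $f$ over $[-1,1]$ is at least $c\log q$.

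The operator
$$\mathcal L\xi(t):=\frac1\pi\int_{-1}^1\frac{\xi(t)-\xi(u)}{|t-u|}\,du$$
is symmetric in $L^2[-1,1]$. It maps $t^p$ to $\frac2\pi(1+\frac12+\dots+\frac1p)t^p$ plus terms of lower degree. Hence the Legendre polynomials diagonalize it [13], and there is a polynomial $\xi$ of degree less than $2q$ with $\mathcal L\xi=f-\bar f$ and $\|\xi\|_2\le Cq$.

Expand $\xi=\sum\xi_pU_p$ in Chebyshev polynomials of the second kind, and put $W:=N^{-1}\sum\xi_pT_{p+1}$. Then
$$N\int_{-1}^1W[t,u]\frac{du}{\pi\sigma(u)}=\xi(t).$$
The derivatives of $\xi$ and $NW$ up to order three are $O(q^C)$. By (2.3), the polynomial $Z(t):=\sum_lW[t,x_l]$ satisfies $Z'-\xi'=O(q^C\varepsilon)$. With $t=\tau_i$, the inner sum in (2.13) is therefore
$$Z(t)-Z(x_k)-W[t,x_k]+W'(x_k)=\xi(t)-\xi(x_k)+O(q^C\varepsilon|t-x_k|).$$
The function $u\mapsto(\xi(t)-\xi(u))/|t-u|$ has supremum and variation $O(q^C)$. So (2.6) gives
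$$\frac{\partial_W\lambda_i}{|\omega(\tau_i)|}=\int\frac{\xi(\tau_i)-\xi(u)}{|\tau_i-u|}\,d\nu(u)+O(q^C\varepsilon)=f(\tau_i)-\bar f+O(q^Cn^{-1/12}).$$
For small $\alpha$ both this error and $\operatorname{var}W$ are $o(1)$. ∎

Call $i$ *active* if $\lambda_i(\mathbf x)=\Lambda(\mathbf x)$.

**LEMMA 7.** *For every $\mathbf x\in X^*\setminus\{\mathbf y\}$ there is a function $V$ such that*
$$\operatorname{var}V\le C,\qquad\sum_ih_i\,\partial_V\lambda_i\le C\log n,\qquad\partial_V\lambda_i\le-c\log n\quad\text{for all active }i.$$

*Proof.* There is an inactive $K$-regular index $j$, with $K$ absolute. If some $M_i\le c_0$, this follows from Lemma 5. Otherwise every index is $K$-regular by (2.7), and some index is inactive by Theorem A(b).

Take $W$ from Lemma 6 with $s=\tau_j$, and put $V^{(1)}=W+C_1V_j$ with a large absolute constant $C_1$. By Lemmas 4 and 6, (2.7), and $h_j=O(\varepsilon)$,
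$$\partial_{V^{(1)}}\lambda_i\le-cM_i\log n\quad(i\ne j),\qquad h_j\,\partial_{V^{(1)}}\lambda_j\le C\log n.$$
Let $S$ be the set of active $i$ with $M_i\le c_0$. If $S$ is empty, take $V=V^{(1)}$.

Otherwise, for $l\in S$ let $j(l)$ be the inactive index given by Lemma 5, and put $d=|\tau_{j(l)}-\tau_l|$. For $i,l\in S$, (2.14) and (2.18) give
$$Q_{il}:=-\partial_{V_{j(l)}}\lambda_i\ge c\,\frac{M_i}{M_l}\,\frac{1+d^2/r^2}{|\tau_i-\tau_l|+d}\ge c\,\frac{M_i}{M_l}\,\frac1{|\tau_i-\tau_l|+r}.$$
Let $(p_i)$ be a probability vector on $S$. For $0<\rho\le1$, cutting $[-1,1]$ into intervals of length at most $\rho$ and using the Cauchy–Schwarz inequality gives $\sum_{|\tau_i-\tau_l|\le\rho}p_ip_l\ge c\rho$. Since $M_i/M_l+M_l/M_i\ge2$, we obtain
$$\sum_{i,l}p_ip_lQ_{il}\ge c\sum_{i,l}\frac{p_ip_l}{|\tau_i-\tau_l|+r}\ge c\int_0^1\frac{\rho\,d\rho}{(\rho+r)^2}\ge c\log n.$$
Thus $\max_l\sum_ip_iQ_{il}\ge c\log n$ for every $(p_i)$. By von Neumann's minimax theorem, some convex combination $V^{(2)}$ of the $V_{j(l)}$ satisfies $\partial_{V^{(2)}}\lambda_i\le-c\log n$ for all $i\in S$.

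By Lemma 4(b), $\partial_{V^{(2)}}\lambda_i\le0$ for every active $i$, $\operatorname{var}V^{(2)}\le C$, and $\sum h_i\,\partial_{V^{(2)}}\lambda_i\le C\log n$. Take $V=V^{(1)}+V^{(2)}$. ∎

## 3. PROOFS OF THEOREMS

For $n$ in a bounded range, Theorems 1 and 2 follow from Shi's result $\gamma_n>0$, the local Lipschitz continuity of the $\lambda_i$, and $\lambda_i\ge0$. So in 3.1 and 3.2 we take $n$ large.

3.1. *Proof of Theorem* 2. Statement (b) follows from Lemmas 2(b) and 3(a).

For a small absolute constant $b>0$, consider the continuous function
$$F(\mathbf x):=\Lambda(\mathbf x)-\Lambda_n^*-b\Big(\log n\sum_i|h_i(\mathbf x)-h_i(\mathbf y)|+\sum_ih_i(\mathbf x)[\Lambda(\mathbf x)-\lambda_i(\mathbf x)]\Big).$$
It attains its minimum on the compact set $X^*$. Suppose that it does so at some $\mathbf x\ne\mathbf y$. The motion of Lemma 7 lowers $\Lambda$, so it stays in $X^*$ for a short time. Since $\sum h_i=2$, $\sum|\dot h_i|\le C$, and $\lambda_i\le C\log n$, the right derivative of $F$ along it is at most
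$$-(1-2b)c\log n+Cb\log n<0.$$
This is a contradiction. Hence $F\ge F(\mathbf y)=0$ on $X^*$.

This proves (c). Since $\Lambda\le C\log n$ on $X^*$, it also gives
$$\sum_ih_i(\mathbf y)[\Lambda(\mathbf x)-\lambda_i(\mathbf x)]\le C\delta,\qquad\mathbf x\in X^*. \tag{3.1}$$

At $\mathbf y$ no index has $\lambda_j<\Lambda_n^*$. So Lemma 5 and (2.7) show that
$$c_0\le M_i\le C\quad\text{at }\mathbf y,\qquad i=1,\dots,n. \tag{3.2}$$
Bernstein's inequality for $\omega(\cos\theta)$ now gives $\theta_i-\theta_{i-1}\ge c/n$ for all $i$. Hence
$$h_i(\mathbf y)\ge c\min(i,N-i)/n^2\ge c\mu_i,$$
and (a) follows from (3.1) for $\mathbf x\in X^*$. If $\mathbf x\notin X^*$, then by (b) the sum in (a) is at most $\delta+Cn^{-1/6}\le C\delta$. ∎

3.2. *Proof of Theorem* 1. If $\mathbf x\in X^*$, Theorem 2(c) gives $\|\mathbf x-\mathbf y\|\le C\delta/\log n$. If $\delta>n^{-1/6}$, then (2.2), applied to $\mathbf x$ and $\mathbf y$, gives
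$$\|\mathbf x-\mathbf y\|\le C\sqrt{(\log n+\delta)/n}\le C\delta/\log n.$$
So $\gamma_n\ge c\log n$.

For the upper bound we work at $\mathbf y$. By (3.2), Lemma 4 applies to every index with absolute constants. In particular, adjacent intervals have comparable lengths and $c\le|\omega(\tau_i)|\le C$.

Let $\beta_i$ be the multipliers of Theorem A(d). Since $\sum\beta_i=1$ and $\sum h_i=2$, there is a $j$ with $\beta_j\le h_j/2$. By reflection we may assume $j<n$. By Theorem A(a) there is a direction $\dot{\mathbf x}$ in which $\dot\lambda_i=1$ for all $i\ne j$. Then
$$\dot\lambda_j=1-1/\beta_j\le-1/h_j. \tag{3.3}$$
The right derivative of $\Lambda$ in this direction is $1$, so $\gamma_n\le1/\|\dot{\mathbf x}\|$. It remains to show that $\|\dot{\mathbf x}\|\ge c/\log n$.

Let $F_i$ be the polynomial that agrees with $\lambda$ on $I_i$. The known formula $\partial\lambda_i/\partial x_k=-F_i'(x_k)\ell_k(\tau_i)$ (see [1, 6, 7]) reads, by (2.1),
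$$\frac1{|\omega(\tau_i)|}\frac{\partial\lambda_i}{\partial x_k}=\frac{g_{ik}}{x_k-\tau_i},$$
where
$$g_{ik}:=\sum_{l\ne k}\frac{\operatorname{sgn}(\tau_i-x_l)\,a_l}{x_k-x_l}+\operatorname{sgn}(\tau_i-x_k)\,a_k\ell_k'(x_k).$$
For $l\ne k$ we have $|x_k-x_l|\ge c|\tau_k-x_l|$. Hence Lemma 4(a) gives $|g_{ik}|\le C\lambda_k+C\le C\log n$. When $i$ passes from $j$ to $j+1$, only the sign attached to $a_j$ changes. Therefore
$$|g_{j+1,k}-g_{jk}|\le Ch_j/|\tau_j-x_k|.$$
Also $\tau_{j+1}-\tau_j\le Ch_j$ and $|\tau_{j+1}-x_k|\ge c|\tau_j-x_k|$. Together with (3.3) and Lemma 4(a), these estimates give
$$\frac c{h_j}\le\frac{\dot\lambda_{j+1}}{|\omega(\tau_{j+1})|}-\frac{\dot\lambda_j}{|\omega(\tau_j)|}\le C\|\dot{\mathbf x}\|\sum_k\frac{h_j\log n}{(\tau_j-x_k)^2}\le C\|\dot{\mathbf x}\|\frac{\log n}{h_j}.$$
Thus $\gamma_n\le C\log n$. ∎

3.3. *Proof of Theorem* 3. Let the nodes be $x_1<\dots<x_N$, extended by $x_{k+N}=x_k+2\pi$, and put $\omega(t)=\prod_{k=1}^N2\sin\frac{t-x_k}2$. Then
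$$|\ell_k(t)|=\frac{|\omega(t)|}{2\,|\omega'(x_k)|\,\big|\sin\frac{t-x_k}2\big|}.$$
The derivative $\omega'$ has exactly one zero $s_i$ in each interval $(x_{i-1},x_i)$. Comparing the terms of highest frequency in $\omega$ and $\omega'$ gives
$$\omega'(t)=\pm\frac N2\prod_{i=1}^N2\sin\frac{t-s_i}2,\qquad\sum_{i=1}^N(x_i-s_i)\equiv\pi\pmod{2\pi}.$$
Hence $\prod_k|\omega'(x_k)|=(N/2)^N\prod_i|\omega(s_i)|$. The sum of the $x_i-s_i$ lies in $(0,2\pi)$, so it equals $\pi$. For $0\le d<N$, the numbers $x_{i+d}-s_i\in(0,2\pi)$ therefore have the mean $(2d+1)\pi/N$.

The geometric mean is superadditive, and $\log\sin$ is concave. It follows that
$$\Big(\prod_i\lambda_i\Big)^{1/N}\ge\sum_{d=0}^{N-1}\Big(\prod_i|\ell_{i+d}(s_i)|\Big)^{1/N}=\frac1N\sum_{d=0}^{N-1}\Big(\prod_i\sin\frac{x_{i+d}-s_i}2\Big)^{-1/N}\ge\frac1N\sum_{d=0}^{N-1}\csc\frac{(2d+1)\pi}{2N}.$$
If equality holds, then $x_i-s_i$ and $x_{i+1}-s_i$ do not depend on $i$, so the nodes are equidistant. ∎
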